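# Cyclical Scheduling and the Fastest Factorized Sampler on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Langevin samplers propose all coordinates independently and then apply a Metropolis test. Cyclical step sizes were introduced to make them work on multimodal targets. We determine how much cycling can achieve on $\{0,1\}^d$ when the differentiable extension of the energy may be chosen freely.

1. A fixed Metropolis kernel with product proposals, started in equilibrium, visits at most two modes for exponentially long. Here modes are sets at linear Hamming distance that together carry all but an exponentially small mass.
2. If single flips change the energy by at most $L$, we identify the best mixing time of any schedule of such kernels, up to a factor polynomial in $d$ and $e^L$. For a suitable extension, a cycle of two step sizes attains it.
3. For mixtures of positive i.i.d. block distributions, associate to each component the interval from its Wyner common information to its entropy. Outside a boundary case, the best mixing time is polynomial if the union of these intervals is connected, and exponential otherwise.

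The lower bounds hold for all extensions. The upper bounds are existence results, and we do not compute the extension efficiently.

## 1 Introduction

Gradient-based discrete samplers extend the energy to $\mathbb R^d$ and use its gradient to guide proposals (Grathwohl et al., 2021). In the discrete Langevin proposal of Zhang et al. (2022), the coordinates are independent given the current state, so all of them can be updated in parallel. Pynadath et al. (2024) observed that such samplers become trapped in local modes. Their Automatic Cyclical Sampler (ACS) responds by cycling the step size and a balancing parameter.

Their convergence theorem assumes a strongly concave extension. Its mixing bound is exponential in $d$ and uses only the last step of the cycle. It therefore leaves open whether varying the step is necessary, and which multimodal targets a cycle can sample.

The answers depend on the extension, which the target does not determine. We therefore ask for the best performance over all extensions and schedules, and compare it with every Metropolis scheme that uses product proposals, whether designed or learned. Our contributions are:

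- **A fixed step connects at most two modes.** This holds for every product proposal, once the modes are much more than $\sqrt{d\log d}$ apart and the mass outside them is negligible (Theorem 5.1).
- **Two step sizes are as good as any schedule, up to a polynomial factor.** We define a quantity $\tau(\pi)$ from the level sets of the target $\pi$. Every schedule needs $\tau(\pi)/4$ steps. If single-flip energy differences are bounded, ACS with a suitable extension needs only $\mathrm{poly}(d)\,\tau(\pi)$ cycles (Theorem 5.3).
- **The remaining obstacle is information-theoretic.** For mixtures of positive i.i.d. block distributions, entropy and common information give a sharp threshold between polynomial and exponential mixing (Theorem 6.2). On the slow side, no extension, tuning rule that fixes a schedule, or learned product proposal helps.

## 2 Related Work

**Gradient-based Discrete Sampling.** These methods build on the informed proposals of Zanella (2020). Gissler et al. (2026) point out their dependence on the extension, propose adjusted scores, and prove contraction under weak-interaction conditions. Grazzi et al. (2026) and Qin (2026) study randomized step sizes, for robustness to tuning and for log-concave targets respectively.

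**Sampling on Multimodal Distributions.** The closest work is by Gotovos et al. (2018). They combine Gibbs sampling with a state-independent mixture of product proposals and obtain an exponential speed-up on a Curie–Weiss model. The idea of jumping between states of equal energy is due to Kou et al. (2006), and Choi et al. (2024) implement it with permutations. Unequal entropies of phases are a known obstacle to tempering (Bhatnagar and Randall, 2004).

**Fastest Mixing Chains.** Boyd et al. (2004) ask for the fastest chain on a given graph, and Olesker-Taylor and Zanetti (2021) characterize it by vertex conductance. Our constraint is different: every transition is allowed, but each row of the kernel must lie below a product measure. We know of no earlier characterization under this constraint.

**Common Information.** We use the quantity of Wyner (1975), in the multivariate form of Liu et al. (2010). Lemma 6.1 is a variant of known results: soft covering (Wyner, 1975; Cuff, 2013) and the exponential strong converse of Yu and Tan (2018). We prove the version we need, using a change of measure in the style of Tyagi and Watanabe (2020).

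## 3 Preliminaries

### 3.1 Problem Definition

The target is $\pi(x)\propto e^{U(x)}$ on $\Theta=\{0,1\}^d$, with $U$ finite. We write $|x-y|$ for Hamming distance, $\oplus$ for addition modulo 2, and $x^i$ for $x$ with coordinate $i$ flipped. An *extension* is a differentiable function on $\mathbb R^d$ that equals $U$ on $\Theta$. Only our upper bounds use the following assumption.

**Assumption 3.1.** For some $1\le L\le d$, we have $|U(x)-U(x^i)|\le L$ for all $x$ and $i$. Also $d\ge d_0$, where $d_0$ is a universal constant.

Put $\kappa=de^L$. We write $A\lesssim B$ if $A\le\kappa^{C_0}B$ for a universal constant $C_0$, which may change between occurrences.

### 3.2 Factorized Kernels

A Markov kernel $P$ is *factorized* if it is $\pi$-reversible and, for each $x$, some product measure $Q_x$ satisfies $P(x,y)\le Q_x(y)$ for all $y\ne x$. Any Metropolis–Hastings kernel with product proposals is factorized, because
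$$\pi(x)P(x,y)=\min\{\pi(x)Q_x(y),\ \pi(y)Q_y(x)\},\qquad y\neq x. \tag{1}$$

An ACS step has a step size $\alpha$ and a balancing parameter $\beta$. Given an extension $\tilde U$, it is the kernel (1) whose proposal flips coordinate $i$ with odds
$$\exp\Big(\beta(1-2x_i)\,\partial_i\tilde U(x)-\frac1{2\alpha}\Big). \tag{2}$$
An ACS cycle has $s\ge2$ steps. It begins with $(\alpha_{\max},\beta_{\max})$ and ends with $(\alpha_{\min},\beta_{\min})$. We allow arbitrary parameters in between.

A *schedule* is any sequence $P_1,P_2,\dots$ of factorized kernels. Its mixing time is
$$t_{\rm mix}=\min\{n:\ \max_x\|\delta_xP_1\cdots P_n-\pi\|_{TV}\le1/4\}.$$

## 4 A Near-Optimal Cyclical Sampler

### 4.1 Motivating Example: A Sparse Mode and a Correlated Mode

Consider an equal mixture of two distributions on $n$ pairs of bits. In the first, all bits are independent Bernoulli($u$), with $0<u\le1/2$. In the second, each pair consists of two copies of its own fair bit, and each copy is corrupted independently with probability $0.1$.

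The first mode has about $e^{2nh(u)}$ typical states, where $h$ is binary entropy. Each state proposes from one product measure. For a substantial flow to reach the second mode, these product measures must together cover it. Since the second mode is correlated, this takes exponentially many product measures. When $u$ is small, the first mode has too few states to supply them.

### 4.2 Levels and Covering

To make this count general, divide $\Theta$ into *levels*
$$S_j=\{x:\ j\le-\log\pi(x)<j+1\},\qquad m_j=\pi(S_j).$$
We consider only nonempty levels and let $J$ be their number. Under Assumption 3.1, $J\le Ld+2$.

For $j<k$, define
$$c_{jk}=c_{kj}=\max_{(Q_x)}\ \sum_{y\in S_k}\min\Big\{\pi(y),\ \sum_{x\in S_j}\pi(x)Q_x(y)\Big\},$$
where each $Q_x$ ranges over product measures. This is the mass of $S_k$ that $S_j$ can cover with one product measure per state.

For a nonempty proper set $I$ of levels, put $m(I)=\sum_{j\in I}m_j$ and $c(I)=\sum_{j\in I,\,k\notin I}c_{jk}$. Define
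$$\tau(\pi)=\max\Big\{1,\ \max_I\frac{m(I)\,m(I^c)}{c(I)}\Big\}.$$

Covering alone does not produce accepted moves. A state $y$ may be covered by exponentially many small contributions, and it then has no single state to propose in return. The next lemma removes this difficulty at polynomial cost.

**Lemma 4.1.** Let $d\ge2$ and $j<k$. There are product measures $(G_x)_{x\in S_j}$, a set $Y\subseteq S_k$, and a map $\phi:Y\to S_j$ such that
$$\pi(Y)\ge\frac{c_{jk}}{16d(d+1)},\qquad \pi(\phi(y))\,G_{\phi(y)}(y)\ge\pi(y)\quad\text{for all }y\in Y.$$

*Proof.* See Appendix A.2. ∎

### 4.3 Storing Many Proposals in One Gradient

Assumption 3.1 is in force for the rest of this section. We need polynomially many kinds of long move, but each state has only one gradient. We therefore store different moves at different nearby states, which we call *ports*. Small steps travel to a port, and a large step makes the move stored there.

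**Ports.** Choose a maximal set of *centres* at pairwise distance at least 23. Let $z(x)$ be a nearest centre to $x$, so $|x-z(x)|\le22$.

Fix $\lfloor d/2\rfloor$ disjoint pairs of coordinates. An *offset* is the indicator vector of a union of five of these pairs. A port is a point $z\oplus u$, where $z$ is a centre and $u$ is an offset. Different pairs $(z,u)$ give ports at distance at least 3.

Each port $a$ receives a product measure $R_a$, equal to $\delta_a$ unless assigned below. The assignments use at most $J(J+d)=O(d^4)$ offsets. There are $\binom{\lfloor d/2\rfloor}{5}$ available, which is enough for $d\ge d_0$.

**Moves within a level.** For each level $j$, list the centres $z(S_j)$ as $z_0,\dots,z_{N-1}$, with indices modulo $N$. For each $t\in\{0,1,2,4,\dots,2^{d-1}\}$, take an unused offset $u$ and set
$$R_{z_l\oplus u}=\delta_{z_{t-l}\oplus u}\qquad\text{for all }l.$$

**Moves between levels.** For each $j<k$, take $G,Y,\phi$ from Lemma 4.1. Classify $y\in Y$ by
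$$(v,v')=\big(\phi(y)\oplus z(\phi(y)),\ y\oplus z(y)\big).$$
There are at most $(d+1)^{44}$ classes. Let $Y'$ be the class of largest mass, so that $\pi(Y')\gtrsim c_{jk}$.

Take two unused offsets $u,u'$. For $x\in\phi(Y')$ and $y\in Y'$, define the ports $\hat x=x\oplus v\oplus u$ and $\hat y=y\oplus v'\oplus u'$. These ports are all distinct. Let $R_{\hat x}$ be the translate of $G_x$ by $v'\oplus u'$, and let $R_{\hat y}=\delta_{\hat x}$ with $x=\phi(y)$. Since $|x-\hat x|,|y-\hat y|\le32$,
$$\min\{\pi(\hat x)R_{\hat x}(\hat y),\ \pi(\hat y)R_{\hat y}(\hat x)\}\ge e^{-32L}\pi(y),\qquad x=\phi(y). \tag{3}$$

### 4.4 The Extension and the Two Step Sizes

Let $\varepsilon=1/(16\kappa)$. We define the proposals $Q_x$ of the large step as follows.

- At a port $a$, the first marginal of $Q_a$ is uniform. For $i>1$, its marginal probabilities are $(1-2\varepsilon)R_{a,i}+\varepsilon$. Hence $Q_a\ge R_a/4$ pointwise.
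- At any other state, each coordinate flips with probability $\varepsilon$.

The resulting flip odds $o_i(x)$ lie in $[\varepsilon,1/\varepsilon]$.

Fix $1/2\le\beta_{\min}\le\beta_{\max}\le1$. Let $\psi$ be a smooth function that equals 1 near the origin and is supported in the Euclidean ball of radius $1/2$. Set
$$g_i(x)=(1-2x_i)\frac{\log o_i(x)+1/2}{\beta_{\max}},\qquad 
\tilde U(\theta)=\sum_{x\in\Theta}\psi(\theta-x)\big[U(x)+g(x)\cdot(\theta-x)\big].$$
This is a smooth extension with $\nabla\tilde U=g$ on $\Theta$. With $\vartheta=\beta_{\min}/\beta_{\max}$, take
$$\alpha_{\max}=1,\qquad \alpha_{\min}=\big(\vartheta+4\log(1/\varepsilon)\big)^{-1}.$$
By (2), the large step proposes from $Q_x$. The small step has flip odds
$$o_i(x)^{\vartheta}\varepsilon^2\in[\varepsilon^3,\varepsilon]. \tag{4}$$

## 5 Theoretical Analysis

**Constant Step Size and Balancing Parameter.** The first result places no condition on the energy or on how the product proposals are chosen.

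**Theorem 5.1.** Let $A_1,\dots,A_K\subseteq\Theta$ be at pairwise distance at least $r>0$, with total mass $1-\eta$. Let $P$ be a factorized kernel.

i. The stationary chain $X_0,\dots,X_n$ with kernel $P$ visits three or more of these sets with probability at most $(n+1)\eta+2ne^{-r^2/(2d)}$.

ii. If three of the sets have mass at least $\delta$, then
$$t_{\rm mix}\ge \frac{c_\delta}{\eta+e^{-r^2/(2d)}},$$
where $c_\delta>0$ depends only on $\delta$.

*Proof.* See Appendix A.1. ∎

The reason is reversibility. Given the current state, the previous distinct state and the next one are independent accepted proposals from the same product measure. Concentration puts them in the same mode. Thus the chain can only alternate between two modes.

**Cyclical Step Size and Balancing Parameter.** We first show that the moves of Section 4.3 give a Poincaré inequality.

**Lemma 5.2.** Let Assumption 3.1 hold. Let $F\ge0$ be symmetric on $\Theta^2$. Suppose that, for all $x,i$ and all distinct ports $a,a'$,
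$$F(x,x^i)\gtrsim\pi(x),\qquad F(a,a')\gtrsim\min\{\pi(a)R_a(a'),\ \pi(a')R_{a'}(a)\}.$$
Then every $f:\Theta\to\mathbb R$ satisfies
$$\operatorname{Var}_\pi f\lesssim\tau(\pi)\,\mathcal E(f),\qquad \mathcal E(f)=\tfrac12\sum_{x,y}F(x,y)(f(x)-f(y))^2.$$

*Proof.* See Appendix A.3. ∎

**Theorem 5.3.**

i. For every positive $\pi$, every schedule of factorized kernels has $t_{\rm mix}\ge\tau(\pi)/4$.

ii. Let Assumption 3.1 hold, and fix $1/2\le\beta_{\min}\le\beta_{\max}\le1$. There are a smooth extension and step sizes $\alpha_{\min}<\alpha_{\max}$ such that repeating any ACS cycle of length $s\ge2$ with these endpoints gives
$$t_{\rm mix}\le s\,(de^L)^{C_0}\,\tau(\pi).$$
Here $C_0$ is universal.

*Proof.* See Appendix A.4. ∎

Taking $s=2$, one gradient field and two step sizes match every sequence of product proposals up to a polynomial factor. The balancing parameter may stay constant.

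The next corollary depends only on the distribution of the energy under $\pi$. The number of modes and the heights of the barriers between them do not appear.

**Corollary 5.4.** Let $D=\max_{i\le j\le k}\min\{m_i,m_k\}/m_j$ be the depth of the deepest valley among the masses of the nonempty levels. Under Assumption 3.1, $\tau(\pi)\le e^{L+2}JD$.

The upper bound also holds with exact gradients, after a small change of the energy.

**Corollary 5.5.** In the setting of Theorem 5.3(ii), there is an energy $U'$ with $\|U'-U\|_\infty=O(L+\log d)$ and the following property. Run ACS for $\pi'\propto e^{U'}$ with the multilinear extension of $U'$, skipping each step with probability $1/2$. For suitable $\alpha_{\min}<\alpha_{\max}$, its mixing time is at most $s(de^L)^{C_0}\tau(\pi)$.

*Proof of both corollaries.* See Appendix A.5. ∎

## 6 Application to Mixtures

Let $p$ be a distribution on $\{0,1\}^b$ with entropy $H(p)$. Its *Wyner common information* is
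$$C(p)=H(p)-\max\mathbb E\,H(\rho),$$
where the maximum is over random product measures $\rho$ with $\mathbb E\rho=p$. The maximum exists by compactness. If $p$ is positive, then $C(p)<H(p)$, because $p$ is a mixture of point masses and the uniform measure, with positive weight on the latter.

**Lemma 6.1.** Let $p$ be positive and $\mu=p^{\otimes n}$.

i. If $R>C(p)$ and $\nu$ is a probability vector with $\max_w\nu_w\le e^{-nR}$, there are product measures $Q_w$ with $\|\sum_w\nu_wQ_w-\mu\|_{TV}=o(1)$ as $n\to\infty$.

ii. If $R<C(p)$, there is $c>0$ such that, for every $n$, every mixture $M$ of at most $e^{nR}$ product measures satisfies $\sum_y\min\{\mu(y),M(y)\}\le e^{-cn}$.

*Proof.* See Appendix B.1. ∎

**Theorem 6.2.** Fix distinct positive distributions $p_1,\dots,p_K$ on $\{0,1\}^b$ and positive weights $w_a$ that sum to one. Let $\pi=\sum_aw_ap_a^{\otimes n}$ and $d=bn$. As $n\to\infty$, the following hold.

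i. If the union of the open intervals $(C(p_a),H(p_a))$ is connected, then a two-step ACS cycle with a suitable extension has $t_{\rm mix}=n^{O(1)}$.

ii. If the union of the closed intervals $[C(p_a),H(p_a)]$ is disconnected, then every schedule of factorized kernels has $t_{\rm mix}\ge e^{\Omega(n)}$.

iii. If $K\ge3$, then every single factorized kernel has $t_{\rm mix}\ge e^{\Omega(n)}$.

*Proof.* See Appendix B.2. ∎

**Examples.** If every $p_a$ is a product measure, all the intervals start at zero. With three or more components, a cycle can then mix in polynomial time, while every fixed step needs exponential time under every extension.

In Section 4.1, Wyner's (1975) formula for the correlated pair gives
$$C=\log2+h(0.18)-2h(0.1)\approx0.514\text{ nats}.$$
The threshold is therefore $2h(u)=C$, which gives $u\approx0.071$. Above it, two step sizes can mix in polynomial time. Below it, no schedule of factorized kernels can.

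## 7 Conclusion and Limitations

Product proposals must vary over time in order to mix among three or more well-separated modes. For bounded single-flip differences and a suitable extension, varying between two step sizes achieves everything that product proposals can, up to a polynomial factor. What limits them is whether the states of high probability are numerous enough to cover the others by product measures.

The extension in Theorem 5.3 and the energy in Corollary 5.5 are specified by tables of exponential size. We make no claim that a given extension, or the tuning algorithm of Pynadath et al., attains the bound. The exponent $C_0$ is large and has not been optimized. Theorem 6.2 leaves open the case where the intervals are connected only through their endpoints. The lower bounds do not cover unadjusted chains or proposals built from auxiliary variables.

## Appendix A: Theoretical Results

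### A.1 Proof of Theorem 5.1

We use McDiarmid's (1989) inequality. If a function of $N$ independent variables changes by at most 1 when one variable changes, it exceeds its mean by at least $r$ with probability at most $e^{-2r^2/N}$.

Let $Q$ be a product measure, and let $B,B'$ be sets at distance at least $r$. Apply the inequality to $\operatorname{dist}(Y',B)-\operatorname{dist}(Y,B)$, where $Y,Y'\sim Q$ are independent. This gives $Q(B)Q(B')\le e^{-r^2/d}$. Assign each $A_a$ to $B$ or $B'$ by a fair coin and average. We obtain
$$\sum_{a\ne a'}Q(A_a)Q(A_{a'})\le4e^{-r^2/d}. \tag{5}$$

Let $P^\circ$ be the off-diagonal part of $P$, and put $q(x)=P^\circ(x,\Theta)$. Continue the chain forever. Call a time $t\ge1$ *bad* if $X_{t-1}\ne X_t$, and $X_{t-1}$ and the first later state different from $X_t$ lie in two different sets $A_a$. By reversibility,
$$\mathbb P(t\text{ is bad})=\sum_{x:\,q(x)>0}\frac{\pi(x)}{q(x)}\sum_{a\ne a'}P^\circ(x,A_a)P^\circ(x,A_{a'}).$$
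The inner sum is at most $q(x)^2$, and by (5) it is at most $4e^{-r^2/d}$. It is therefore at most their geometric mean, $2q(x)e^{-r^2/(2d)}$. Hence $\mathbb P(t\text{ is bad})\le2e^{-r^2/(2d)}$.

Suppose that no $t\le n$ is bad and that $X_0,\dots,X_n\in\bigcup_aA_a$. Delete consecutive repetitions from this trajectory. States two positions apart then lie in the same set, so at most two sets are visited. A union bound proves (i).

For (ii), assume $t_{\rm mix}<\infty$ and let $T=\lceil\log_2(2/\delta)\rceil t_{\rm mix}$. After $\ell t_{\rm mix}$ steps, the distance to $\pi$ is at most $2^{-\ell}$ from every start (Levin and Peres, 2017, Section 4.5). Thus $X_0,X_T,X_{2T}$ lie in the three given sets, in a prescribed order, with probability at least $\delta^3/4$. Apply (i) with $n=2T$. ∎

### A.2 Proof of Lemma 4.1

Take product measures that attain $c_{jk}$. Replace each marginal probability $q$ by $(1-1/d)q+1/(2d)$, and call the results $Q_x$. Every marginal probability is now at least $1/(2d)$. Since $(1-1/d)^d\ge1/4$, the covered mass is at least $c_{jk}/4$.

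Independently for each $x\in S_j$, draw $Z_x\sim Q_x$ and an independent uniform $T_x\in\{0,\dots,d\}$. Let $G_x$ be $Q_x$ with its first $T_x$ coordinates fixed to those of $Z_x$. This is again a product measure. Say that $x$ *captures* $y\in S_k$ if $\pi(x)G_x(y)\ge\pi(y)$.

Fix $x,y$ and put
$$a_t=\pi(x)\prod_{i>t}Q_{x,i}(y_i).$$
Then $a_0=\pi(x)Q_x(y)$, $a_d=\pi(x)\ge\pi(y)$, and $a_t\le2d\,a_{t-1}$. Let $t$ be the least index with $a_t\ge\pi(y)$.

Capture occurs if $T_x=t$ and $Z_x$ agrees with $y$ in the first $t$ coordinates. The agreement has probability $a_0/a_t$. This equals 1 if $t=0$. Otherwise $a_t<2d\,\pi(y)$. In both cases,
$$\mathbb P(x\text{ captures }y)\ge\frac1{2d(d+1)}\min\Big\{1,\frac{\pi(x)Q_x(y)}{\pi(y)}\Big\}.$$

For fixed $y$, these events are independent over $x$. A union of independent events with probabilities $q_x$ has probability at least $\frac12\min\{1,\sum_xq_x\}$. Hence
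$$\pi(y)\,\mathbb P(y\text{ is captured})\ge\frac1{4d(d+1)}\min\Big\{\pi(y),\sum_{x\in S_j}\pi(x)Q_x(y)\Big\}.$$
Summing over $y$, some outcome captures mass at least $c_{jk}/(16d(d+1))$. Let $Y$ be its captured set, and let $\phi(y)$ be a state that captures $y$. ∎

### A.3 Proof of Lemma 5.2

We split the variance into parts within and between levels, as in Markov chain decomposition (Madras and Randall, 2002).

**Nearby states.** Join each pair at distance at most 32 by a shortest path. Along such a path, $\pi$ varies by a factor of at most $e^{32L}$. Each edge lies on $d^{O(1)}$ of these paths. Cauchy–Schwarz gives
$$\sum_{|x-y|\le32}\pi(x)(f(x)-f(y))^2\lesssim\mathcal E(f). \tag{6}$$

**Within a level.** Fix $j$, with centres $z_0,\dots,z_{N-1}$. These centres and their ports all have mass within a factor $\kappa^{O(1)}$ of $e^{-j}$.

For $t\in\{0,1,2,4,\dots,2^{d-1}\}$, go from $z_l$ to its port for $(j,t)$, then to the corresponding port of $z_{t-l}$, and then to $z_{t-l}$. By (6) and the hypothesis on $F$,
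$$e^{-j}\sum_l(f(z_l)-f(z_{t-l}))^2\lesssim\mathcal E(f).$$

Composing $l\mapsto-l$ with $l\mapsto t-l$ gives the shift by $t$. Since $N\le2^d$, every shift is a composition of at most $2d$ of these reflections. By the triangle inequality in $\ell^2$, every integer $t$ satisfies
$$e^{-j}\sum_l(f(z_l)-f(z_{l+t}))^2\lesssim\mathcal E(f).$$

Let $f_j=N^{-1}\sum_lf(z_l)$. Averaging over $t$ and using Jensen's inequality gives $e^{-j}\sum_l(f(z_l)-f_j)^2\lesssim\mathcal E(f)$. At most $(d+1)^{22}$ states share a centre. Applying (6) to the pairs $(x,z(x))$, we obtain
$$\sum_{x\in S_j}\pi(x)(f(x)-f_j)^2\lesssim\mathcal E(f). \tag{7}$$

**Between two levels.** Fix $j<k$. For $y\in Y'$ and $x=\phi(y)$, write $f_j-f_k$ as the sum of the five successive differences in
$$f_j,\quad f(x),\quad f(\hat x),\quad f(\hat y),\quad f(y),\quad f_k.$$
Square, apply Cauchy–Schwarz, multiply by $\pi(y)$, and sum over $Y'$. Lemma 4.1 gives
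$$\sum_{y:\,\phi(y)=x}\pi(y)\le\pi(x)\sum_yG_x(y)\le\pi(x).$$
Thus (7) bounds the first and fifth sums, and (6) bounds the second and fourth. For the third, (3) gives $F(\hat x,\hat y)\gtrsim\pi(y)$, and different $y$ give different pairs of ports. Since $\pi(Y')\gtrsim c_{jk}$,
$$c_{jk}(f_j-f_k)^2\lesssim\mathcal E(f). \tag{8}$$

**All levels.** Relabel the levels so that $f_1\le\dots\le f_J$. Put $\Delta_l=f_{l+1}-f_l$, $I_l=\{1,\dots,l\}$, and $\bar f=\sum_jm_jf_j$. Then
$$\begin{aligned}
\sum_jm_j(f_j-\bar f)^2&=\sum_{j<k}m_jm_k(f_k-f_j)^2\le J\sum_l\Delta_l^2\,m(I_l)m(I_l^c)\\
&\le J\tau\sum_l\Delta_l^2\,c(I_l)\le J\tau\sum_{j<k}c_{jk}(f_k-f_j)^2.
\end{aligned}$$
The last inequality uses $\Delta_l\ge0$. Combine this with (7), (8), and $J\lesssim1$. ∎

### A.4 Proof of Theorem 5.3

**Lower bound.** Let $P$ be factorized, $j<k$, and $y\in S_k$. Stationarity and domination by product measures give
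$$\sum_{x\in S_j}\pi(x)P(x,y)\le\min\Big\{\pi(y),\sum_{x\in S_j}\pi(x)Q_x(y)\Big\}.$$
So the flow from $S_j$ to $S_k$ is at most $c_{jk}$. By reversibility, so is the opposite flow. For $B=\bigcup_{j\in I}S_j$, it follows that
$$\sum_{x\in B}\pi(x)P(x,B^c)\le c(I). \tag{9}$$

By symmetry we may assume $\pi(B)\le1/2$. Start a schedule from $\pi(\cdot\mid B)$. Its law is always at most $\pi/\pi(B)$, so it leaves $B$ within $n$ steps with probability at most $nc(I)/\pi(B)$. At $n=t_{\rm mix}$, this probability is at least $1/4$. Together with $t_{\rm mix}\ge1$, this proves (i).

**Upper bound.** Use the construction of Section 4. Let $P_+$ be the large step and $P_-$ the small step, with Dirichlet forms $\mathcal E_\pm(f)=\langle f,(\mathrm{Id}-P_\pm)f\rangle_\pi$.

By (4), $P_-$ proposes each single flip with probability at least $\varepsilon^3/2$. At every port, $Q_a\ge R_a/4$. By (1), Lemma 5.2 therefore applies to $F(x,y)=\pi(x)(P_++P_-)(x,y)$. We get
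$$\mathcal E_++\mathcal E_-\ge\gamma\operatorname{Var}_\pi,\qquad\text{where }0<\gamma\le1\text{ and }1/\gamma\lesssim\tau.$$

Next we check that both kernels stay put with probability at least $1/4$. For $P_-$, and for $P_+$ away from ports, the proposal is the current state with probability at least $1-d\varepsilon$.

At a port $a$, the proposals $y$ and $y^1$ are equally likely and cannot both be ports. So a port is proposed with probability at most $1/2$. If $y$ is not a port, (1) gives
$$P_+(a,y)\le\frac{\pi(y)Q_y(a)}{\pi(a)}\le(\varepsilon e^L)^{|a-y|}.$$
These terms sum to at most $(1+\frac1{16d})^d-1<1/4$. Hence $P_+(a,a)\ge1/4$.

Both spectra thus lie in $[-1/2,1]$. In $L^2(\pi)$, the spectral theorem gives
$$\|f\|^2-\|P_\pm f\|^2\ge\tfrac12\mathcal E_\pm(f)\ge\tfrac12\mathcal E_\pm(P_\pm f).$$
Let $f$ have mean zero, and put $f'=P_+f$. Then
$$\|f\|^2-\|P_-f'\|^2\ge\tfrac12\big(\mathcal E_+(f')+\mathcal E_-(f')\big)\ge\tfrac\gamma2\|f'\|^2\ge\tfrac\gamma2\|P_-f'\|^2.$$
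So $\|P_-P_+\|\le(1+\gamma/2)^{-1/2}$ on mean-zero functions.

The product of $n+1$ cycles contains $n$ disjoint factors $P_-P_+$, one at each junction. The remaining factors are contractions that preserve the mean. From any start, the total variation distance is therefore at most
$$\pi_{\min}^{-1/2}(1+\gamma/2)^{-n/2}.$$
Since $\log(1/\pi_{\min})\le d(L+1)$, this proves (ii). ∎

### A.5 Proofs of Corollaries 5.4 and 5.5

**Corollary 5.4.** For $j<k$, match $\min\{|S_j|,|S_k|\}$ states of the two levels using point masses. Since $|S_j|\ge m_je^j$ and $|S_k|\ge m_ke^k$, this gives
$$c_{jk}\ge e^{j-k-1}\min\{m_j,m_k\}.$$
The cube is connected, so the indices of consecutive nonempty levels differ by at most $L+1$.

Given $I$, take a level of largest mass in $I$ and one of largest mass in $I^c$. Between them, endpoints included, there are two consecutive nonempty levels on opposite sides. Each has mass at least $\min\{m(I),m(I^c)\}/(JD)$. Hence $c(I)\ge m(I)m(I^c)/(e^{L+2}JD)$. ∎

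**Corollary 5.5.** For each port $a$ and each $i$, set
$$U'(a^i)=U(a)+\frac{\log o_i(a)+1/2}{\beta_{\max}},$$
and let $U'=U$ elsewhere. This is well defined because ports are at least 3 apart. We have $\|U'-U\|_\infty=O(\log\kappa)$, so $\pi\lesssim\pi'\lesssim\pi$. The single-flip differences of $U'$ are bounded by some $L'=O(\log\kappa)$.

The multilinear extension satisfies $(1-2x_i)\partial_iU'(x)=U'(x^i)-U'(x)$. With $\alpha_{\max}=1$, the large step therefore proposes from $Q_a$ at every port. Choose $1/(2\alpha_{\min})=L'+\log(1/\varepsilon)$. All flip odds of the small step then lie in $[\varepsilon e^{-2L'},\varepsilon]$.

Lemma 5.2 applies to the sum of the two flows under $\pi'$, and $\operatorname{Var}_{\pi'}\lesssim\operatorname{Var}_\pi$. Skipping steps halves the flows and supplies the holding probability. The spectral argument of A.4 now applies with $\pi'$ in place of $\pi$. ∎

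## Appendix B: Proofs for Mixtures

### B.1 Proof of Lemma 6.1

**(i)** Fix $R'$ with $C(p)<R'<R$. Independently for each $w$, let $Q_w$ be a product of $n$ independent copies of an optimal $\rho$. Then $\mathbb EQ_w=\mu$. Define
$$Q_w'(y)=Q_w(y)\,\mathbf 1\{Q_w(y)\le e^{nR'}\mu(y)\}.$$
Under the joint law of $Q_w$ and $Y\sim Q_w$, the variable $\log(Q_w(Y)/\mu(Y))$ is a sum of $n$ i.i.d. integrable terms with mean $C(p)$. So the expected mass $\theta_n$ removed by the truncation tends to zero. Moreover,
$$\operatorname{Var}\Big(\sum_w\nu_wQ_w'(y)\Big)\le\sum_w\nu_w^2\,e^{nR'}\mu(y)^2\le e^{-n(R-R')}\mu(y)^2.$$
Consequently,
$$\mathbb E\Big\|\sum_w\nu_wQ_w-\mu\Big\|_1\le2\theta_n+e^{-n(R-R')/2}.$$
Some realization satisfies this bound.

**(ii)** Let $M=\sum_w\nu_wQ_w$ have overlap $\sum_y\min\{\mu(y),M(y)\}=e^{-n\delta}$. Let $(W,Y)$ have the law
$$e^{n\delta}\nu_wQ_w(y)\min\{1,\mu(y)/M(y)\}.$$
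This law is at most $e^{n\delta}\nu_wQ_w(y)$, and its second marginal is at most $e^{n\delta}\mu$. Therefore
$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid W)\,\|\,Q_W)\le n\delta,\qquad \mathrm{KL}(\mathrm{Law}(Y)\,\|\,\mu)\le n\delta.$$

Let $T$ be an independent uniform block index. Let $\rho$ be the law of the block $Y_T$ given $(W,T)$, and put $\bar\rho=\mathbb E\rho$. Relative entropy is convex, and it is superadditive against a product measure. Hence
$$\mathbb E\min_{q\text{ product}}\mathrm{KL}(\rho\|q)\le\delta,\qquad \mathrm{KL}(\bar\rho\|p)\le\delta. \tag{10}$$
We also have $H(Y\mid W)\le n\,\mathbb EH(\rho)$ and
$$H(Y)\ge-n\delta-n\sum_v\bar\rho(v)\log p(v)\ge n(H(\bar\rho)-\delta).$$
Since $H(Y)-H(Y\mid W)\le H(W)\le nR$,
$$H(\bar\rho)-\mathbb EH(\rho)\le R+\delta. \tag{11}$$

Suppose that $\delta\to0$ along some sequence of pairs $(n,M)$. Pass to a weak limit of the laws of $\rho$ on the compact simplex. The minimum in (10) equals $\sum_iH(\rho_i)-H(\rho)$, where $\rho_i$ are the marginals. This function is continuous and vanishes only on product measures.

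The limit is thus a random product measure with mean $p$, and (11) gives $C(p)\le R$. This is a contradiction. ∎

### B.2 Proof of Theorem 6.2

Write $\mu_a=p_a^{\otimes n}$ and $w_*=\min_aw_a$. A flip changes each $\mu_a$, and hence $\pi$, by a bounded factor. So Assumption 3.1 holds with constant $L$ for large $n$, and $J=O(n)$. By Theorem 5.3, parts (i) and (ii) reduce to bounds on $\tau$.

**(i)** Fix $I$ and let $B=\bigcup_{j\in I}S_j$. We must show that $\pi(B)\pi(B^c)\le n^{O(1)}c(I)$, uniformly in $I$.

Tensorization of variance over blocks and positivity of $p_a$ give
$$\operatorname{Var}_{\mu_a}f\le O(1)\sum_{x,i}\mu_a(x)(f(x)-f(x^i))^2.$$
Take $f=\mathbf 1_B$ and use $\mu_a\le\pi/w_*$. Now consider the Metropolis kernel that proposes to flip each coordinate with probability $1/d$. Its flow along the edge $(x,x^i)$ is at least $\pi(x)/(e\kappa)$. Applying (9) to this kernel gives
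$$\mu_a(B)\mu_a(B^c)\le n^{O(1)}c(I)\qquad\text{for every }a.$$

This proves the claim if some $\mu_a(B)$ lies in $[0.1,0.9]$, if all are below $0.1$, or if all are above $0.9$. In the remaining case, connectedness gives indices $a,a'$ whose open intervals intersect, with $\mu_a(B)>0.9$ and $\mu_{a'}(B)<0.1$.

Let $j_0\in I$ be a median of the level under $\mu_a(\cdot\mid B)$. The parts of $B$ with level at most $j_0$ and at least $j_0$ each have $\mu_a$-mass at least $0.45$. The set $B^c$ misses level $j_0$, so its part below $j_0$ or its part above $j_0$ has $\mu_{a'}$-mass at least $0.45$.

After possibly exchanging $a$ and $a'$, we obtain unions of levels $X$ and $Y$ with these properties:

- They lie on opposite sides of the partition $\{B,B^c\}$.
- Every level in $X$ has a smaller index than every level in $Y$.
- $\mu_a(X)\ge0.45$ and $\mu_{a'}(Y)\ge0.45$.

The two intervals intersect, so we may fix $C(p_{a'})<R<R'<H(p_a)$. By Markov's inequality, $\pi(x)\le n\mu_a(x)$ with $\mu_a$-probability at least $1-1/n$. By the law of large numbers, the set
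$$X'=\{x\in X:\pi(x)\le e^{-nR'}\}$$
then has $\mu_a(X')\ge0.4$ for large $n$. Thus $\pi(X')\ge0.4w_*$, and $\pi(x\mid X')\le e^{-nR}$ for all $x$.

Lemma 6.1(i) gives product measures $Q_x$ such that $M=\sum_x\pi(x\mid X')Q_x$ is within $o(1)$ of $\mu_{a'}$. Splitting $X'$ and $Y$ into levels, and using $\min\{u,\sum_jv_j\}\le\sum_j\min\{u,v_j\}$, we obtain
$$c(I)\ge\sum_{y\in Y}\min\{\pi(y),\ \pi(X')M(y)\}\ge0.4w_*\,(0.45-o(1)).$$
All error terms are independent of $I$. Hence $\tau=n^{O(1)}$.

**(ii)** Choose $R$ in a gap of the union. Each component is either *low*, meaning $H(p_a)<R$, or *high*, meaning $C(p_a)>R$. Both kinds occur. Let $I$ consist of the levels $j<\lfloor nR\rfloor$, and let $B$ be their union. Then $|B|\le e^{nR}$.

For a low component, $x\notin B$ implies $\mu_a(x)\le e^{1-nR}/w_*$. Hoeffding's inequality then gives $\mu_a(B^c)\le e^{-\Omega(n)}$. For a high component, choose $R<R'<H(p_a)$. Then
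$$\mu_a(B)\le\mu_a\{x:\mu_a(x)>e^{-nR'}\}+e^{n(R-R')}\le e^{-\Omega(n)}.$$
Thus $\pi(B)\pi(B^c)$ is bounded away from zero.

Let $j\in I$ and $k\notin I$. Take $Q_x$ attaining $c_{jk}$, and put $M=\sum_x\pi(x\mid S_j)Q_x$. This mixture has at most $e^{nR}$ components. By Lemma 6.1(ii),
$$c_{jk}\le\sum_{a\text{ low}}\mu_a(B^c)+\sum_{a\text{ high}}\sum_y\min\{\mu_a(y),M(y)\}\le e^{-\Omega(n)}.$$
Summing over the $O(n^2)$ pairs of levels gives $\tau\ge e^{\Omega(n)}$.

**(iii)** Let $\Delta$ be the least total variation distance between two of the $p_a$. Let $A_a$ consist of the states whose empirical block distribution is within $\Delta/3$ of $p_a$. One flip moves the empirical distribution by at most $1/n$, so these sets are at least $n\Delta/3$ apart. Hoeffding's inequality gives $\mu_a(A_a)\ge1-e^{-\Omega(n)}$. Theorem 5.1(ii) applies with $r=n\Delta/3$, $\eta\le e^{-\Omega(n)}$, and $\delta=w_*/2$. ∎
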